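# When does the same solution survive? A Helly-type theorem on the stability of multiobjective integer linear programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider integer linear programs with $m$ criteria and $n$ variables taking values in $\{0,\dots,K\}$. Under each small perturbation of the criteria some efficient solution stays efficient, but the survivor may depend on the perturbation. We ask when a common survivor can be deduced. Fix $m,k\ge2$, and suppose that any $k$ matrices within distance $\varepsilon$ of the objective matrix have a common Pareto optimal solution. We prove that one solution is then Pareto optimal for all matrices within distance $\varepsilon/(c(nK)^\kappa)$, where $\kappa=\max\{1,m/(k-1)\}$ and $c$ depends only on $m$ and $k$. This holds for every feasible set and all Hölder norms. For $n\ge c\ln(2K)$, the factor $(nK)^\kappa$ is optimal up to a power of $\ln(nK)$. For every partition of the criteria into groups, we also find the least $k$ for which a conclusion of this kind holds. It is $2$ for the Pareto set, about $\sqrt{2m}$ for the set of extreme solutions, and $2^s$ for $s$ groups of at least two criteria each.

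**Keywords:** multiobjective problem, integer programming, Pareto set, parameterized optimality, strong stability, stability radius, Helly-type theorem.

## 1 Introduction

Small errors in the data of a discrete optimization problem may change its set of efficient solutions. There are several ways of requiring this change to be harmless, and each defines a type of stability. Qualitative studies describe these types and the implications between them [2, 3]. Quantitative studies, which go back to Leontev [4], attach a radius to each type and try to evaluate it [5].

Two of the types differ only in the order of quantifiers. *Strong stability*, or $T_1$-stability, requires that for every small perturbation some efficient solution survives. Bounds on its radius were obtained for the Pareto set in [5, 6]. Emelichev and Nikulin [1] extended them to an optimality principle in which the criteria are divided into groups. *$T_2$-stability* requires that one and the same solution survives every small perturbation. Its radius is the largest stability radius of an individual solution [7, 8]. Solutions that are efficient throughout an uncertainty set are also central in interval and robust optimization [9, 10], since they are what one needs when a decision precedes exact knowledge of the data.

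Every problem with finitely many solutions is strongly stable, so the first property does not imply the second. Strong stability, however, compares each perturbed problem only with the nominal one. Suppose instead that any $k$ problems close to the nominal one share an efficient solution. Does it follow that all problems in a smaller neighborhood share one, and how much smaller must it be?

This is a quantitative Helly-type question in the spirit of [11]. For the Pareto set, a positive answer with $k=n+1$ is easy to obtain by adding the vertices of a simplex centered at the origin, in turn, to all rows of the matrix. We show that integrality removes the dependence of $k$ on $n$. For a fixed number $m\ge2$ of criteria and variables in $\{0,\dots,K\}$, the results are as follows.

* For the Pareto set, two problems suffice, and the radius shrinks by a factor $O((nK)^m)$. For any fixed $k\ge2$ the optimal exponent is exactly $\max\{1,m/(k-1)\}$, already for Boolean problems (Theorem 1). Thus $m+1$ problems give a linear loss, and no larger fixed number gives a better exponent.
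* For each optimality principle of [1], we find the exact number of problems needed (Theorem 2). The intermediate principles can behave very differently from the two classical ones. With 20 criteria the number is 2 for the Pareto set, 6 for the extreme set, and 1024 for ten groups of two.
* For the Pareto set, strong stability that holds uniformly near the nominal matrix is equivalent to $T_2$-stability, with a sharp exponent in the comparison of radii (Corollary 1). The $k$ test problems can also be chosen without knowing the feasible set (Corollary 2).

We know of no earlier inequalities of this kind between the two types of stability. Scenario reduction in robust optimization [12] approximates a worst-case objective value, whereas we are concerned with exact efficiency. Smoothed bounds on stability radii, such as those of [13], assume random data, whereas our matrix is arbitrary.

Some of our tools are borrowed. Diophantine preprocessing of an objective goes back to Frank and Tardos [14]. Separating solutions by reducing weights modulo an integer is familiar from hashing [15] and deterministic isolation [16]. Lemma 2 is an explicit case of classical inhomogeneous approximation [17]. The proof of sharpness uses the Shapley–Folkman lemma [18].

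Section 2 defines the radii. Section 3 contains five lemmas, including the construction of the test problems and of the extremal examples. The two theorems are stated and proved in Section 4, and their consequences are collected in Section 5.

## 2 Main definitions and problem formulation

Let $N_m=\{1,\dots,m\}$, let $C\in\mathbf R^{m\times n}$ have rows $C_i$, and let
$$X\subseteq\{0,1,\dots,K\}^n,\qquad |X|\ge2,\quad n\ge2,\quad K\ge1 .$$
Every finite set of integer vectors lies in such a box after a translation. The case $K=1$ is the Boolean case. We consider the problem
$$Cx\to\min_{x\in X}.$$

For a matrix $D$ with $n$ columns, $y$ *dominates* $x$ if $Dy\le Dx$ and $Dy\ne Dx$. The Pareto set $P(D)$ consists of the elements of $X$ that no element of $X$ dominates.

Fix a partition $N_m=I_1\cup\dots\cup I_s$ into nonempty groups, and let $C_{I_l}$ be the submatrix with rows in $I_l$. Following [1], the set of *efficient* solutions is
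$$G(C)=\bigcup_{l\in N_s}P(C_{I_l}).$$
For $s=1$ this is the Pareto set. For $s=m$ it is the set of *extreme* solutions, those minimizing at least one criterion. We write $s_1$ for the number of one-element groups, $s_2=s-s_1$ for the number of the other groups, and $r$ for the largest group size. The groups are numbered in order of nonincreasing size.

Let $p,q\in[1,\infty]$ and $1/p+1/p^*=1$. Put
$$\|C\|_{pq}=\big\|(\|C_1\|_p,\dots,\|C_m\|_p)\big\|_q,\qquad \Omega(C,\varepsilon)=\{D:\ \|D-C\|_{pq}<\varepsilon\}.$$
With the convention $\sup\emptyset=0$, define
$$\rho(C)=\sup\{\varepsilon>0:\ G(C)\cap G(D)\neq\emptyset\ \text{ for all }D\in\Omega(C,\varepsilon)\},$$
$$\rho_k(C)=\sup\Big\{\varepsilon>0:\ \bigcap_{t\in N_k}G(D^t)\neq\emptyset\ \text{ for all }D^1,\dots,D^k\in\Omega(C,\varepsilon)\Big\},\quad k\ge2,$$
$$\tau(x)=\sup\{\varepsilon>0:\ x\in G(D)\ \text{ for all }D\in\Omega(C,\varepsilon)\},\qquad \tau(C)=\max_{x\in X}\tau(x).$$
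Here $\rho(C)$ is the strong stability radius studied in [1], $\tau(x)$ is the stability radius of the solution $x$, and $\tau(C)$ is the $T_2$-stability radius. We call $\rho_k(C)$ the *$k$-fold strong stability radius*. Clearly,
$$\rho(C)\ge\rho_2(C)\ge\rho_3(C)\ge\dots\ge\tau(C). \tag{1}$$

Our problem is to reverse these inequalities. For a given partition and given norms, let $\Lambda_k(n,K)$ be the least number $\Lambda$ such that
$$\rho_k(C)\le\Lambda\,\tau(C)\quad\text{for all }X\subseteq\{0,\dots,K\}^n\text{ and all }C\in\mathbf R^{m\times n}.$$
If there is no such number, we put $\Lambda_k(n,K)=\infty$. This function is nondecreasing in $K$, and also in $n$, because extra variables can be fixed at zero.

The symbol $[v]^+$ denotes the componentwise positive part of $v$. The letter $c$ denotes sufficiently large constants that depend only on $m$ and $k$ and may change from line to line. For $k\ge2$ we write
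$$\kappa=\kappa(m,k)=\max\Big\{1,\frac m{k-1}\Big\}.$$

## 3 Lemmas

For $s=1$ the first lemma is the formula of Emelichev and Kuzmin [7]. We include the short proof.

**Lemma 1.** *For $x\in X$ and $l\in N_s$, the infimum of $\|D-C_{I_l}\|_{pq}$ over all $D$ with $x\notin P(D)$ equals*
$$\tau_l(x)=\min_{y\in X\setminus\{x\}}\frac{\|[C_{I_l}(y-x)]^+\|_q}{\|y-x\|_{p^*}} .$$
*Moreover, $\tau(x)=\|(\tau_1(x),\dots,\tau_s(x))\|_q$.*

*Proof.* Let $u=y-x\ne0$. If $Du\le0$, then Hölder's inequality gives $[C_iu]^+\le\|D_i-C_i\|_p\|u\|_{p^*}$ for $i\in I_l$. Conversely, choose a row $w$ with $\|w\|_p=1$ and $wu=\|u\|_{p^*}$. For every $\delta>0$ the rows
$$D_i=C_i-\big([C_iu]^+/\|u\|_{p^*}+\delta\big)w$$
satisfy $D_iu<0$. This proves the first statement. The second follows because a solution is inefficient exactly when it is dominated in every group, and the groups are perturbed independently. □

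The next two lemmas construct the test problems. The idea is to encode the $m$ rows of $C$, modulo a number $Q$, in at most $k-1$ rows whose size does not depend on $C$.

**Lemma 2.** *Let $d\in N_m$ and $Q\ge1$. There is a matrix $A\in[0,1]^{m\times d}$ such that for every $b\in\mathbf R^m$ there are $v\in\mathbf R^d$ and $z\in\mathbf Z^m$ with*
$$\|v\|_\infty\le 2^{m^3}Q^{m/d},\qquad \|Av-Qz-b\|_\infty\le\tfrac12 .$$

*Proof.* By Bertrand's postulate, we can choose distinct primes $\pi_{it}$, for $d<i\le m$ and $t\in N_d$, between $Q^{1/d}$ and $2^{m^2}Q^{1/d}$. Let the first $d$ rows of $A$ form the identity matrix, and put $A_{it}=1/\pi_{it}$ for $i>d$.

Take $v^0_t\in[0,Q)$ congruent to $b_t$ modulo $Q$. We look for $v$ in the form $v_t=v_t^0+Qg_t$, with integers $0\le g_t<\prod_{i>d}\pi_{it}$. Every such $v$ satisfies the norm bound, and the first $d$ coordinates of $Av-b$ are multiples of $Q$. For $i>d$,
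$$(Av)_i=(Av^0)_i+Q\sum_{t\in N_d}\frac{g_t}{\pi_{it}} .$$
As the residues $g_t \bmod \pi_{it}$, $t\in N_d$, vary, the last sum runs modulo 1 through all multiples of $1/\prod_t\pi_{it}\le 1/Q$. Some choice of these residues therefore puts $(Av)_i$ within $1/2$ of $b_i$ modulo $Q$. By the Chinese remainder theorem, the choices for all $i>d$ can be realized simultaneously. □

**Lemma 3.** *Let $C\in\mathbf R^{m\times n}$, $k\ge2$ and $\eta>0$. There are matrices $D^1,\dots,D^k\in\Omega(C,c(nK)^\kappa\eta)$ with the following property. If $u\in\{-K,\dots,K\}^n$ is nonzero and*
$$\max_{i\in N_m}C_iu\le\eta\|u\|_{p^*}, \tag{2}$$
*then for some $t\in N_k$ all coordinates of $D^tu$ are negative.*

*Proof.* Put $d=\min\{k-1,m\}$, so that $\kappa=m/d$. It suffices to construct $d+1$ matrices. After rescaling $C$ we may assume that $\eta=n^{1/p}$. Then the right-hand side of (2) is at most $nK$.

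Apply Lemma 2 with $Q=4nK$ to each column of $C$. We obtain a $d\times n$ matrix $V$ with entries of modulus at most $c(nK)^\kappa$, and an integer matrix $E$, such that the entries of
$$F=AV-QE$$
differ from those of $C$ by at most $1/2$. Change $V$ slightly, and $F$ with it, so that $Vu\ne0$ for all nonzero $u\in\{-K,\dots,K\}^n$, while the entries of $F-C$ have modulus at most 1. Define the rows
$$a^t=2d^2V_t\quad(t\in N_d),\qquad a^{d+1}=-(a^1+\dots+a^d).$$
Let $D^t$ be obtained by adding $a^t$ to every row of $F$. The entries of $D^t-C$ have modulus at most $c(nK)^\kappa$. Since $\eta=n^{1/p}$, the required norm bound follows.

Let $u$ satisfy (2), and put
$$\mu=\max_iF_iu,\qquad \beta=-\min_t a^tu .$$
Then $\mu\le nK+\|u\|_1\le Q/2$. The numbers $a^tu$ sum to zero and are not all zero. Hence $\beta>0$, and they all lie in $[-\beta,d\beta]$. It follows that $|V_tu|\le\beta/(2d)$ for every $t$, and so
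$$\|AVu\|_\infty\le\beta/2 .$$

Suppose that $\mu>0$ and $F_iu=\mu$. Since $u$ is an integer vector, $(AVu)_i\equiv\mu\pmod Q$. As $0<\mu\le Q/2$, this forces $|(AVu)_i|\ge\mu$. Thus $\mu\le\beta/2$, which also holds trivially when $\mu\le0$. For an index $t$ with $a^tu=-\beta$, every coordinate of $D^tu$ is at most $\mu-\beta<0$. □

The remaining two lemmas show that no choice of test problems does substantially better, even a choice that depends on $X$.

Fix $m,k\ge2$. Put $N=mk$ and $B=[-1,1]^N$. Write a vector $v\in\mathbf R^N$ as $(v^1,\dots,v^k)$ with $v^t\in\mathbf R^m$, and define a surjective linear map $e:\mathbf R^N\to\mathbf R^{k-1}$ by
$$e_t(v)=\sum_{i\in N_m}(v^t_i-v^k_i),\qquad t\in N_{k-1}.$$
Note that $\|e(v)\|_\infty\le2m\|v\|_\infty$. A set $W$ is called *symmetric* if $W=-W$.

**Lemma 4.** *Let $R\ge c$ and $1\le\lambda\le R^{m+1}$. Suppose that a family of at least $R/2$ and at most $R$ compact symmetric sets $W_j\subset\mathbf R^N$ satisfies the following conditions:*

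(i) *$R^{-1}B\subseteq\operatorname{conv}W_j\subseteq\lambda B$ for every $j$;*

(ii) *$(\xi,\dots,\xi)\in\operatorname{conv}W_j$ for every $j$ and every $\xi\in[-1,1]^m$;*

(iii) *$\min_t\|v^t\|_\infty\le2\|e(v)\|_\infty+20m$ for every $v\in\sum_j(W_j-W_j)$.*

*Then $\lambda\ge R^\kappa/(\ln R)^{2m+3}$.*

*Proof.* Put $\theta=(\ln R)^2/R$. For a set $J$ of indices, let $Y_J=\sum_{j\in J}\operatorname{conv}W_j$.

*Step 1: making every summand small relative to the sum.* If $Y'$ is a symmetric convex body and $w\notin\theta Y'$, then
$$\operatorname{vol}(Y'+[-w,w])\ge(1+\theta)\operatorname{vol}Y'. \tag{3}$$
Indeed, let $a$ be the $(N-1)$-dimensional volume of the orthogonal projection of $Y'$ along $w$. Adding the segment increases the volume by $2\|w\|_2a$. On the other hand, every chord of $Y'$ parallel to $w$ has length at most $2\|w\|_2/\theta$, so $\operatorname{vol}Y'\le2\|w\|_2a/\theta$.

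Start with all indices. As long as some $j\in J$ has $W_j\not\subseteq\theta Y_J$, remove it from $J$. By (3), each removal divides the volume of $Y_J$ by at least $1+\theta$. While $|J|\ge R/4$, condition (i) gives $\frac14B\subseteq Y_J\subseteq R\lambda B$. So $\lfloor R/4\rfloor$ removals would imply
$$(1+\theta)^{\lfloor R/4\rfloor}\le(4R^{m+2})^N,$$
which is false for large $R$. The process therefore stops at a set $J$ with $|J|\ge R/4$ such that, for $Y=Y_J$,
$$\operatorname{conv}W_j\subseteq\theta Y\qquad(j\in J).$$

The Shapley–Folkman lemma [18] states that every $y\in Y$ is a sum of points $y_j\in\operatorname{conv}W_j$ with $y_j\in W_j$ for all but at most $N$ indices. Replace each exceptional point by a point of the corresponding $W_j$. In this way we fix, for each $y\in Y$, a point $w(y)\in\sum_{j\in J}W_j$ with
$$y-w(y)\in2N\theta Y\cap2N\lambda B. \tag{4}$$

*Step 2: the exponent 1.* By (ii), the point $y=|J|(1,\dots,1)$ belongs to $Y$, and $e(y)=0$. By symmetry, (iii) applies to $v=2w(y)$. Together with (4), it gives
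$$R/2-4N\lambda\le16mN\lambda+20m .$$
Hence $\lambda\ge R/c$.

*Step 3: a well-spread random point.* Put $Y_0=Y\cap\ker e$ and $S_t=\{y^t:\ y\in Y_0\}$. By (ii), $S_t$ is a symmetric convex body containing $\frac R4[-1,1]^m$. Put $\alpha=5N\theta$.

For each $t$, choose a maximal subset of $S_t$ in which the difference of any two distinct points lies outside $2k\alpha S_t$. It is finite. The translates of $2k\alpha S_t$ centered at its points cover $S_t$, so it has at least $(2k\alpha)^{-m}$ points. Lift each of them to $Y_0$, and let $y_{(t)}$ be uniformly distributed on the lifts, independently for different $t$. Put
$$y=\frac1k\sum_{t\in N_k}y_{(t)}\in Y_0,$$
and let $\tilde y$ be an independent copy of $y$.

A translate of $k\alpha S_t$ contains at most one of the points chosen in $S_t$. Conditioning on everything except $y_{(t)}$, we obtain
$$\Pr\big[(y-\tilde y)^t\in\alpha S_t\big]\le(2k\alpha)^m\qquad(t\in N_k). \tag{5}$$

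*Step 4: the exponent $m/(k-1)$.* Put $\beta=1/(R\lambda)$, so that $\beta Y\subseteq B$. By (4), $e(w(y))\in2N\theta\,e(Y)$. By the usual volume bound, this $(k-1)$-dimensional symmetric convex body can be covered by at most $(1+4N\theta/\beta)^{k-1}$ translates of $\beta e(Y)$. Assign each of its points to one translate containing it. By the Cauchy–Schwarz inequality, $e(w(y))$ and $e(w(\tilde y))$ are assigned to the same translate with probability at least
$$(1+4N\theta/\beta)^{-(k-1)}. \tag{6}$$

Suppose that this happens, and put $v=w(y)-w(\tilde y)$. There is $\hat v\in2\beta Y\subseteq2B$ with $e(\hat v)=e(v)$. In particular, $\|e(v)\|_\infty\le4m$. By (iii), for some $t$ we have $\|v^t\|_\infty\le 28m$. Then $\|(v-\hat v)^t\|_\infty\le30m$, and therefore
$$(v-\hat v)^t\in\frac{120m}{R}S_t .$$
The vector $y-\tilde y-(v-\hat v)$ lies in $\ker e$, and by (4) it lies in $(4N\theta+2\beta)Y$. Thus it lies in $(4N\theta+2\beta)Y_0$. For large $R$ we conclude that
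$$(y-\tilde y)^t\in\Big(\frac{120m}R+4N\theta+2\beta\Big)S_t\subseteq\alpha S_t .$$

Comparing (5) and (6), we get
$$\big(1+4N\lambda(\ln R)^2\big)^{-(k-1)}\le k\,(10kN\theta)^m .$$
Hence $\lambda\ge R^{m/(k-1)}/\big(c(\ln R)^{2m+2}\big)$. Together with Step 2, this proves the lemma. □

**Lemma 5.** *Let $s=1$, $m,k\ge2$, $K\ge1$ and $n\ge c\ln(2K)$. There are $X\subseteq\{0,\dots,K\}^n$ and $C\in\mathbf R^{m\times n}$ such that $\rho_k(C)>0$ and*
$$\rho_k(C)\ge\frac{(nK)^\kappa}{(\ln nK)^{c}}\,\tau(C).$$

*Proof.* Let $H$ be an integer that is sufficiently large in terms of $m$ and $k$. Put
$$R=HK,\qquad g=\lceil(m+3)\log_2R\rceil,\qquad M=2^g-1,\qquad \nu=2gmH,$$
$$L=\frac{R^\kappa}{(\ln R)^{2m+5}},\qquad \varepsilon=L\Big(\frac H{2N}\Big)^{1/p}.$$
We construct a problem with $6\nu$ variables for which $\tau(C)\le2mH^{1/p}$ and $\rho_k(C)\ge\varepsilon$.

*Step 1: a cell.* Let
$$\gamma=(1,2,\dots,2^{g-1},\,1,2,\dots,2^{g-1}).$$
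Let $\Gamma$ be the block-diagonal $m\times2gm$ matrix with $m$ copies of the row $\gamma$, and put
$$Z=\{z\in\{-1,1\}^{2gm}:\ \|\Gamma z\|_\infty\le2\}.$$
We claim that
$$\forall\,\xi\in[-1,1]^m\quad\exists\,y\in\operatorname{conv}Z\quad\big(\Gamma y=\xi,\ \ \|y\|_1\le mg/M\big). \tag{7}$$

Every odd integer $j$ with $|j|\le M$ equals $\sum_i2^{i-1}\zeta_i$ for a unique $\zeta=\zeta(j)\in\{-1,1\}^g$. For $j=-M,-M+2,\dots,M-2$, the vectors
$$(\zeta(j+2),-\zeta(j))\quad\text{and}\quad(-\zeta(j),\zeta(j))$$
have $\gamma$-values 2 and 0. The average of these $2M$ vectors telescopes to $M^{-1}(1,\dots,1,0,\dots,0)$. This vector has $\gamma$-value 1 and $\ell_1$-norm $g/M$. The set $Z$ is a product of $m$ symmetric factors, so taking $\xi_i$ times this vector in the $i$-th factor proves (7).

*Step 2: the problem.* The variables form three parts.

* The *main part* has $\nu$ variables, divided into $H$ cells of $2gm$ variables. On each cell $C$ equals $\Gamma$.
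* The *padding* has $\nu$ variables, on which $C$ is zero.
* The *address* has $4\nu$ variables. On them the first two rows of $C$ are $\pm T(1,K+1,(K+1)^2,\dots)$, with opposite signs, and the other rows are zero.

Let $U$ be the set of vectors $u=(u',K\delta)\in\mathbf Z^\nu\times\mathbf Z^\nu$ of the following form. On each cell, $u'$ is a sum of $K$ vectors $(z-\tilde z)/2$ with $z,\tilde z\in Z$. The vector $\delta\in\{-1,0,1\}^\nu$ has at least $\nu/10$ nonzero entries.

Since $|U|\le(2K+1)^{2\nu}\le(K+1)^{4\nu}$, the elements of $U$ can be given distinct addresses $\omega(u)\in\{0,\dots,K\}^{4\nu}$. Put
$$X=\big\{([u]^+,\omega(u)),\ ([-u]^+,\omega(u)):\ u\in U\big\}.$$
Choose $T$ so large that solutions with different addresses are incomparable under every $D\in\Omega(C,\varepsilon)$.

The two solutions with address $\omega(u)$ differ by $(u,0)$. We have $\|C(u,0)\|_\infty\le2R$ and $\|u\|_{p^*}\ge K(\nu/10)^{1/p^*}\ge KH^{1/p^*}$. By Lemma 1,
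$$\tau(C)\le2mH^{1/p}. \tag{8}$$

*Step 3: consequences of an empty intersection.* Suppose that $D^1,\dots,D^k\in\Omega(C,\varepsilon)$ have no common Pareto optimal solution. For $u\in\mathbf R^{2\nu}$ put
$$\Phi u=(D^1(u,0),\dots,D^k(u,0))\in\mathbf R^N .$$
Let $u\in U$ and $v=\Phi u$. Each of the two solutions with address $\omega(u)$ is dominated under some $D^t$, and only the other one can dominate it. So $v^t\le0$ and $v^{t'}\ge0$ for some $t$ and $t'$. Then $\|v^t\|_1\le\sum_i(v^{t'}_i-v^t_i)$, which gives
$$\min_t\|(\Phi u)^t\|_\infty\le2\|e(\Phi u)\|_\infty\qquad(u\in U). \tag{9}$$

Next we find a padding vector that is almost invisible to $\Phi$. A Hamming ball of radius $\nu/10$ in $\{0,1\}^\nu$ has at most $2^{\nu/2}$ points. A greedy choice therefore gives at least $2^{\nu/2}\ge R^H$ Boolean vectors with pairwise distances at least $\nu/10$. Place them in the padding. Their images under $\Phi$ lie in $\nu\varepsilon B$, which is covered by at most $(2\nu\varepsilon K+1)^N\le R^{(m+4)N}$ cubes of side $1/K$. For $H>(m+4)N$, two images lie in the same cube. The difference $\delta$ of the two vectors has at least $\nu/10$ nonzero entries, and
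$$\|\Phi(0,K\delta)\|_\infty\le1. \tag{10}$$

*Step 4: applying Lemma 4.* Each of the $N$ rows of the matrices $D^t-C$ has $\ell_p$-norm less than $\varepsilon$. So it has fewer than $H/(2N)$ entries of modulus at least $L$. Call a cell *good* if none of these rows has such an entry in it. At least $H/2$ cells are good.

For each good cell, embed $Z$ in $\mathbf R^{2\nu}$ using the coordinates of that cell, and take $K$ copies of the set $\Phi(Z)+R^{-1}B$. This gives between $R/2$ and $R$ compact symmetric sets $W_j$. We check the conditions of Lemma 4 with $\lambda=3gmL\le R^{m+1}$.

Condition (i) holds because $0\in\operatorname{conv}Z$ and, on a good cell, $\|\Phi z\|_\infty\le2+2gmL$ for $z\in Z$.

For (ii), take $y$ from (7). Then
$$\|\Phi y-(\xi,\dots,\xi)\|_\infty\le Lmg/M\le1/R,$$
since $L\le R^m$ and $M\ge R^{m+2}$.

For (iii), let $v\in\sum_j(W_j-W_j)$. Then $v\in2\Phi(u',0)+2B$ for some $u'$ of the form described in Step 2. With $\delta$ from (10), the vector $u=(u',K\delta)$ belongs to $U$ and satisfies $\|v-2\Phi u\|_\infty\le4$. By (9),
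$$\min_t\|v^t\|_\infty\le2\|e(v)\|_\infty+16m+4,$$
which implies (iii).

Lemma 4 now gives $3gm\ge(\ln R)^2$. This is false for large $R$. Hence $\rho_k(C)\ge\varepsilon$, and by (8),
$$\rho_k(C)\ge\frac L{4mN}\,\tau(C).$$

Finally, given $n$ and $K$, take $H=\lfloor n/(c_1\ln nK)\rfloor$, with $c_1=c_1(m)$ so large that $6\nu\le n$. Fix the remaining variables at zero. The assumption $n\ge c\ln(2K)$ makes $H$ as large as required. Since $nK/(2c_1\ln nK)\le R\le nK$, the lemma follows. □

## 4 Main result

We first treat the Pareto set.

**Theorem 1.** *Let $s=1$, $m,k\ge2$, $p,q\in[1,\infty]$ and $\kappa=\max\{1,m/(k-1)\}$. There is a constant $c=c(m,k)$ such that every problem with $X\subseteq\{0,\dots,K\}^n$ satisfies*
$$\tau(C)\le\rho_k(C)\le c\,(nK)^\kappa\,\tau(C).$$
*If $n\ge c\ln(2K)$, then*
$$\frac{(nK)^\kappa}{(\ln nK)^c}\le\Lambda_k(n,K)\le c\,(nK)^\kappa .$$

*Proof.* The inequality $\tau(C)\le\rho_k(C)$ is part of (1). Let $\eta>\tau(C)$, and take the matrices $D^1,\dots,D^k$ of Lemma 3. By Lemma 1, for every $x\in X$ there is $y\in X\setminus\{x\}$ such that $u=y-x$ satisfies (2). So $y$ dominates $x$ under some $D^t$. Thus the sets $P(D^t)$ have no common element, and $\rho_k(C)\le c(nK)^\kappa\eta$. Letting $\eta$ decrease to $\tau(C)$ proves the upper bounds. The lower bound on $\Lambda_k$ is Lemma 5. □

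For an arbitrary partition, define
$$h=\max\Big\{\sum_{\sigma\in\{0,1\}^{s_2}}\chi_\sigma:\ \ \chi_\sigma\in\{1,2,\dots\},\ \ \sum_{\sigma\in\{0,1\}^{s_2}}\binom{\chi_\sigma}2\le s_1\Big\}. \tag{11}$$
When $s_2=0$, each sum has one term. Always $h\ge\max\{2,2^{s_2}\}$, and $h=2^s$ when $s_1=0$.

**Theorem 2.** *For every partition of the criteria, every $k\ge2$ and all $p,q\in[1,\infty]$, the following statements hold.*

(a) *If $k<h$, there is a Boolean problem with $\tau(C)=0<\rho_k(C)$.*

(b) *If $k\ge h$, then $\Lambda_k(n,K)\le c\,(nK)^r$.*

(c) *If $s_2\ge1$, $k\ge2^{s_2}$ and $n\ge c\ln(2K)$, then*
$$\Lambda_k(n,K)\ge\frac{(nK)^{\kappa(r,k')}}{(\ln nK)^c},\qquad\text{where } k'=\lfloor k/2^{s_2-1}\rfloor .$$

*In particular, if $s_1=0$ and $k=h=2^s$, the exponent $r$ in (b) is optimal.*

*Proof.* **(a)** Take numbers $\chi_\sigma$ attaining the maximum in (11). Let $X$ consist of all pairs $(y,z)$, where $y$ is one of the unit vectors $\mathbf e_1,\dots,\mathbf e_h\in\mathbf R^h$ and $z\in\{0,1\}^{s_2}$. Call the solutions $(\mathbf e_i,\sigma)$ with $i\le\chi_\sigma$ *marked*. There are exactly $h$ of them.

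For $l\le s_2$, let $w_l$ be a row with coefficient 0 at $z_l$ and distinct positive integer powers of 2 at the other variables. The first two criteria of group $I_l$ are $w_l$ and $-w_l$, and its other criteria are zero.

For each $\sigma$ and each pair $i<i'\le\chi_\sigma$, give one of the one-element groups the criterion
$$-y_i-y_{i'}+\sum_{l\le s_2}(1-2\sigma_l)z_l .$$
Its minimizers are exactly $(\mathbf e_i,\sigma)$ and $(\mathbf e_{i'},\sigma)$. By (11) there are enough such groups. Any that remain receive the zero criterion.

In a group $I_l$ with $l\le s_2$, every solution ties with the one obtained by flipping $z_l$. In a one-element group there are at least two minimizers. So $\tau_l(x)=0$ for all $l$ and $x$, and $\tau(C)=0$ by Lemma 1.

Let $D\in\Omega(C,1/n)$. Passing from $C$ to $D$ changes the difference between two solutions by less than 1 in every criterion. Hence in a group $I_l$ with $l\le s_2$, a solution can be dominated only by flipping $z_l$. If $z_l=0$, this requires the corresponding column of $D_{I_l}$ to be nonpositive and nonzero. If $z_l=1$, it requires that column to be nonnegative and nonzero. Therefore all solutions outside $G(D)$ have the same part $z$.

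Moreover, of any two marked solutions with the same $z$, at least one still minimizes the criterion assigned to that pair. Thus $G(D)$ misses at most one marked solution. Any $k<h$ such sets have a common element, so $\rho_k(C)\ge1/n$.

**(b)** Let $\eta>\tau(C)$. By Lemma 1, $\tau_l(x)<\eta$ for all $x$ and $l$.

For $l\le s_2$, apply Lemma 3 with two matrices to $C_{I_l}$. We obtain
$$D_l^0,\ D_l^1\in\Omega(C_{I_l},c(nK)^r\eta)\quad\text{with}\quad P(D_l^0)\cap P(D_l^1)=\emptyset .$$
Hence $X$ can be partitioned into sets $X_\sigma$, $\sigma\in\{0,1\}^{s_2}$, some possibly empty, such that
$$X_\sigma\cap P(D_l^{\sigma_l})=\emptyset\qquad(l\le s_2). \tag{12}$$

Now let $l>s_2$. Rows with a unique minimizer on $X$ are dense, so some row in $\Omega(C_{I_l},\eta)$ has a unique minimizer $x^l$. Since $\tau_l(x^l)<\eta$, the rows in $\Omega(C_{I_l},\eta)$ for which $x^l$ is not optimal form a nonempty open set. One of them has a unique minimizer $\tilde x^l\ne x^l$.

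Consider the graph on $X$ with the edges $\{x^l,\tilde x^l\}$, $l>s_2$. Let $\chi_\sigma$ be the chromatic number of the subgraph induced by $X_\sigma$, taken to be 1 if $X_\sigma$ is empty. In an optimal coloring, any two color classes are joined by an edge. So $\sum_\sigma\binom{\chi_\sigma}2\le s_1$, and there are at most $h$ color classes altogether.

For each color class $S\subseteq X_\sigma$ we build a matrix $D^S$. In a group with $l\le s_2$, use $D_l^{\sigma_l}$. In a group with $l>s_2$, use one of the two chosen rows whose minimizer is outside $S$. Such a row exists because $S$ contains no edge. By (12), $G(D^S)\cap S=\emptyset$.

The classes cover $X$, so the sets $G(D^S)$ have no common element. All the matrices $D^S$ lie in $\Omega(C,c(nK)^r\eta)$. Letting $\eta$ decrease to $\tau(C)$ proves (b).

**(c)** Note that $k'\ge2$. Take the problem $(X^0,C^0)$ of Lemma 5 with $r$ criteria, $k'$ matrices and $n-s_2+1$ variables. Put $\varepsilon=\rho_{k'}(C^0)$. This number is positive, and it is finite by Theorem 1.

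Let $X=X^0\times\{0,1\}^{s_2-1}$, and denote the new variables by $z_2,\dots,z_{s_2}$. Define $C$ as follows, with $T$ large.

* In group $I_1$, extend $C^0$ by the column $(2^lT,-2^lT,0,\dots,0)^{\mathsf T}$ for each $z_l$.
* For $2\le l\le s_2$, the first two criteria of $I_l$ are $w_l$ and $-w_l$. The row $w_l$ has $j$-th coefficient $T(K+1)^j$, except that its coefficient at $z_l$ is 0.
* All remaining criteria are zero.

Then $\tau_l\equiv0$ for $l\ge2$, and Lemma 1 gives $\tau(C)\le\tau(C^0)$.

For large $T$ and every $D\in\Omega(C,\varepsilon)$, a solution can be dominated in group $I_1$ only by a solution with the same $z$. In a group $I_l$ with $2\le l\le s_2$, it can be dominated only by flipping $z_l$. As in (a), all solutions outside $G(D)$ have the same part $z$. Denote it by $z(D)$, choosing it arbitrarily if $G(D)=X$.

Given $D^1,\dots,D^k\in\Omega(C,\varepsilon)$, some $z$ equals $z(D^t)$ for at most $k'$ indices $t$. For these indices, restrict $D^t_{I_1}$ to the variables of $X^0$. The restrictions lie in $\Omega(C^0,\varepsilon)$, so they have a common Pareto optimal solution $x\in X^0$. Then $(x,z)\in G(D^t)$ for all $t\in N_k$. Hence $\rho_k(C)\ge\rho_{k'}(C^0)$, and (c) follows from Lemma 5.

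If $s_1=0$ and $k=2^s$, then $k'=2$ and $\kappa(r,k')=r$. This gives the last statement. □

For $s>1$, we do not determine the optimal exponent for every $k\ge h$. Theorem 2 settles it at $k=h$ when there are no one-element groups, and Corollaries 3 and 4 settle two further cases. The lower bounds concern arbitrary feasible sets, so particular combinatorial problems may admit smaller factors.

## 5 Corollaries

The first consequence concerns the strong stability radius of [1] itself. It is positive for every problem, so it cannot be bounded by a multiple of $\tau(C)$. But if $C$ is known only approximately, the relevant guarantee is one that holds at every nearby matrix. Define the *uniform strong stability radius*
$$\rho^*(C)=\sup\{\varepsilon>0:\ \rho(D)\ge\varepsilon\ \text{ for all }D\in\Omega(C,\varepsilon)\}.$$

**Corollary 1.** *For $s=1$, $m\ge2$ and all $p,q\in[1,\infty]$,*
$$\tfrac12\tau(C)\le\rho^*(C)\le c\,(nK)^m\tau(C),\qquad\text{where}\quad \tau(C)=\max_{x\in X}\ \min_{y\in X\setminus\{x\}}\frac{\|[C(y-x)]^+\|_q}{\|y-x\|_{p^*}}$$
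*and $c$ depends only on $m$. The exponent $m$ cannot be lowered, even for Boolean problems.*

*Proof.* If $0<\varepsilon\le\rho_2(C)/2$ and $D\in\Omega(C,\varepsilon)$, then $\Omega(D,\varepsilon)\subseteq\Omega(C,\rho_2(C))$, so $\rho(D)\ge\varepsilon$. Conversely, suppose that $\rho(D)\ge\varepsilon$ throughout $\Omega(C,\varepsilon)$. Any two matrices in $\Omega(C,\varepsilon/2)$ are at distance less than $\varepsilon$, so their Pareto sets meet. Thus
$$\tfrac12\rho_2(C)\le\rho^*(C)\le2\rho_2(C),$$
and Theorem 1 applies with $k=2$. □

The matrices of Lemma 3 do not depend on $X$. Applying that lemma with $\eta=\varepsilon/(c(nK)^\kappa)$, together with Lemma 1, gives a simultaneous stability test for all solutions.

**Corollary 2.** *Let $s=1$, $k\ge2$ and $\varepsilon>0$. For every $C$ and $K$ there are $D^1,\dots,D^k\in\Omega(C,\varepsilon)$ such that, for every feasible set $X\subseteq\{0,\dots,K\}^n$,*
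$$\{x\in X:\ \tau(x)\ge\varepsilon\}\ \subseteq\ \bigcap_{t\in N_k}P(D^t)\ \subseteq\ \Big\{x\in X:\ \tau(x)\ge\frac\varepsilon{c(nK)^\kappa}\Big\}.$$

For the set of extreme solutions, the proof of Theorem 2(b) changes each row by less than $\eta$. The loss is then independent of $n$ and $K$.

**Corollary 3.** *Let $s=m$ and $k\ge2$. If $k\ge\lfloor(1+\sqrt{1+8m})/2\rfloor$, then*
$$\tau(C)\le\rho_k(C)\le m^{1/q}\tau(C).$$
*For every smaller $k\ge2$ there is a Boolean problem with $\tau(C)=0<\rho_k(C)$.*

For every other partition, a sufficiently large fixed number of problems gives a linear loss, and this is the best possible exponent.

**Corollary 4.** *Let $s<m$ and $k\ge\prod_{l\in N_s}(|I_l|+1)$. Then $\Lambda_k(n,K)\le c\,nK$. If $n\ge c\ln(2K)$, then also $\Lambda_k(n,K)\ge nK/(\ln nK)^c$.*

*Proof.* Let $\eta>\tau(C)$. Apply Lemma 3 to each group $I_l$ with $|I_l|+1$ matrices, so that the exponent is 1. Form all matrices obtained by choosing one of these in each group. Every solution is inefficient for at least one of them, which proves the upper bound. The lower bound follows from Theorem 2(c). □
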